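# HERTA Revisited: A Short Proof of the Training Guarantee for Unfolded Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

HERTA (Yang et al., 2024) trains a linear Unfolded Graph Neural Network to relative error $\epsilon$ with a preconditioner built on a sparsified graph. Its analysis passes through ridge leverage scores, a lemma on squaring spectral approximations, and a general theory of inexact gradient descent. We give a short proof of the same guarantee that needs none of these. Sampling edges by their endpoint degrees approximates the normalized Laplacian additively, and a one-line identity turns this into a multiplicative approximation of the training loss. Convergence then follows from one linear recurrence. We also correct the initialization and the sketch size, since the stated guarantee fails for the printed ones. One further lemma covers the original sparsifier of HERTA and lowers the factor $\lambda^2$ in its running time to $\lambda$.

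## 1 Introduction

An Unfolded Graph Neural Network (GNN) outputs the minimizer of a graph-regularized energy. With a linear feature map and squared loss, training it is a least squares problem with design matrix $H^{-1}X$. Here $X$ holds the node features, $H=I+\lambda\hat L$, and $\hat L$ is the normalized Laplacian. Forming this matrix takes one linear solve on the full graph for every feature.

The HERTA algorithm of Yang et al. (2024) performs those solves on a sparse approximation $\tilde H$ and uses the result only as a preconditioner. Most of its analysis is spent on two issues:

1. *Squaring.* The Hessian contains $H^{-2}$, and spectral approximation is not preserved by squaring. The original proof builds a spectral sparsifier from estimated ridge leverage scores, then bounds the loss from squaring it.
2. *Inexact gradients.* Solver errors are compared with the norm of the gradient. This calls for a descent lemma, a bound on the loss by the gradient, a case distinction near the optimum, and a tolerance depending on the condition number of $X$.

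We avoid both. For Issue 1, sampling edges by degree gives $\|H-\tilde H\|\le 1/20$ within the same edge budget. Since $\tilde H\succeq I$,

$$\|\tilde H^{-1}H-I\|=\|\tilde H^{-1}(H-\tilde H)\|\le 1/20. \tag{1.1}$$

Thus $\|\tilde H^{-1}v\|$ is within 5% of $\|H^{-1}v\|$ for every $v$, which is the comparison that training needs. For Issue 2, we compare solver errors with the residual, where they enter a single linear recurrence.

**Theorem 1.1 (Informal version of Theorem 5.1).** *On a graph with $n$ nodes, $m$ edges, $d$ features and $c$ outputs, the training loss can be minimized to within a factor $1+\epsilon$ in time $\tilde O\big((m+nd)c(\log\frac1\epsilon)^2+n_\lambda\lambda^2d+d^3\big)$, where $n_\lambda\le n$ is the effective Laplacian dimension. This holds with degree sampling and with the original sparsifier.*

The running time, accuracy and success probability are those of Theorem 5.1 of Yang et al. (2024). Two settings of their algorithm have to be corrected. It must start from the minimizer of the sketched loss instead of zero, and its sketch needs an extra logarithmic factor when $d<\log n$. Appendix C gives counterexamples to the printed settings and proves what remains true for the zero start.

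**Outline.** Section 2 credits earlier work, and Sections 3 and 4 fix the notation and the problem. Section 5 states the algorithm, the theorem and the lemmas, and Section 6 concludes. Appendix A states the outside results we use. Appendix B contains the proofs.

## 2 Related Work

**Unfolded Graph Neural Networks.** The model is TWIRLS (Yang et al., 2021). The theorem is due to Yang et al. (2024), as is the plan of sparsifying, solving, sketching and then iterating on the full graph. Theirs is the only earlier proof we know. Recent work studies the effect of edge sampling on learned representations (Krishnagopal, 2026) and on one propagation step (Sun et al., 2026).

**Graph Sparsification.** Degree sampling goes back to Spielman & Teng (2011), who bound its additive error on the normalized Laplacian in the proof of their Theorem 6.1. They use a spectral gap to make that error multiplicative. In (1.1), the identity term of $\tilde H$ plays this role. Additive sparsifiers also appear in Bansal et al. (2019), Charalambides & Hero (2023) and Jin et al. (2024). The original HERTA sampler builds on Spielman & Srivastava (2011) and is related to that of Calandriello et al. (2018).

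**Matrix Sketching and Subsampling.** Lemma 5.2 is the standard bound for sampling by squared length (see Rudelson & Vershynin, 2007), and Lemma 5.3 follows Tropp (2011). Solving a sketched least squares problem is due to Sarlós (2006), and using the solution as a starting point is due to Rokhlin & Tygert (2008). The iteration is a fixed-sketch form of the iterative Hessian sketch (Pilanci & Wainwright, 2016). Lemma 5.1 adds solver error to its usual analysis (see Epperly, 2024, Theorem 5). Our contribution is to show that these tools, together with (1.1) and the trace bound (5.4), already give the whole theorem.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the Loewner order, and $e_u$ for a standard basis vector. Throughout, $n\ge2$, $\lambda>0$, and

$$\Lambda=\max\{\lambda,1\},\qquad \mu=\frac1{50\sqrt\Lambda},\qquad \delta=\frac1{8n^2}.$$

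Time counts exact arithmetic operations. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $\Lambda$, both of which the original analysis also hides.

**Definition 3.1 (Linear solver).** A symmetric matrix $S$ is a *$\nu$-solver* for a positive definite $M$ if $\|M^{1/2}SM^{1/2}-I\|\le\nu$.

This is the usual guarantee of relative error $\nu$ in the $M$-norm. If $M\succeq I$, then the identity $SM-I=M^{-1/2}(M^{1/2}SM^{1/2}-I)M^{1/2}$ gives

$$\|SM-I\|\le\nu\|M\|^{1/2}. \tag{3.1}$$

Let $\bar n$ be the least power of two that is at least $n$, and pad vectors with zeros to length $\bar n$. Let $\mathcal H$ be the orthogonal Walsh–Hadamard matrix of order $\bar n$, and let $R$ be a diagonal matrix of independent uniform signs. A *subsampled randomized Hadamard transform* (SRHT) $\Phi$ consists of $r$ rows of $\sqrt{\bar n/r}\,\mathcal HR$, drawn uniformly with replacement. Applying it takes time $O(n\log n+r)$.

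## 4 Problem Setting

The graph has $n$ nodes, $m$ edges and a self-loop at every node. Its adjacency and degree matrices are $A$ and $D$. If the $j$-th edge other than a loop joins $u$ and $v$, put $b_j=D^{-1/2}(e_u-e_v)$. The normalized Laplacian is

$$\hat L=I-D^{-1/2}AD^{-1/2}=\sum_j b_jb_j^\top .$$

It satisfies $0\preceq\hat L\preceq2I$ and $\operatorname{Tr}\hat L\le n$. Hence $H=I+\lambda\hat L$ satisfies $I\preceq H\preceq3\Lambda I$.

The features $X\in\mathbb R^{n\times d}$ have full column rank, and the labels are $Y\in\mathbb R^{n\times c}$ with $c\le n$. Given weights $W\in\mathbb R^{d\times c}$, TWIRLS outputs the minimizer $Z=H^{-1}XW$ of $\frac\lambda2\operatorname{Tr}(Z^\top\hat LZ)+\frac12\|Z-XW\|_F^2$. The training loss and its optimum are

$$\ell(W)=\tfrac12\|H^{-1}XW-Y\|_F^2,\qquad \ell^*=\min_W\ell(W).$$

The loss separates over the columns $y$ of $Y$. With $\hat y=Hy$, the term for one column is

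$$\ell_y(w)=\tfrac12\|H^{-1}(Xw-\hat y)\|^2 .$$

We write $\mathcal V_y$ for the span of $\hat y$ and the columns of $X$.

## 5 Algorithm and Analysis

**Definition 5.1 (Effective Laplacian dimension; Yang et al., 2024).** $n_\lambda=\operatorname{Tr}\big[\hat L(\hat L+\lambda^{-1}I)^{-1}\big]$.

> **Algorithm 1: HERTA with a sketched starting point**
>
> **Input:** the graph, $X$, $Y$, $\lambda$, $\epsilon$ and a constant $K$.
>
> 1. Set $\tilde L=\mathsf{Sparsify}(\hat L)$ and $\tilde H=I+\lambda\tilde L$.
> 2. Build a $\mu$-solver $\tilde S$ for $\tilde H$ and a $\mu\sqrt\epsilon$-solver $S$ for $H$.
> 3. Draw an independent SRHT $\Phi$ with $r=\lceil K(d+\log n)\log n\rceil$ rows, and write $F=\Phi\tilde S$.
> 4. Compute $Q=FX$, $P=Q^\top Q$ and $P^{-1}$.
> 5. For each column $y$ of $Y$, set $w_0=P^{-1}Q^\top F\hat y$ and take $T=\lceil\log_2(8/\epsilon)\rceil$ steps
> $$w_{t+1}=w_t-P^{-1}X^\top S^2(Xw_t-\hat y).$$
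>
> **Output:** the matrix $\hat W$ whose columns are the vectors $w_T$.

The matrices $S$, $\tilde S$ and $F$ are only applied to vectors and are never formed.

> **Algorithm 2: $\mathsf{Sparsify}(\hat L)$ by degrees**
>
> 1. Set $\tau=\operatorname{Tr}\hat L$ and $s=\lceil K\tau\Lambda^2\log n\rceil$.
> 2. Give the edge $j=\{u,v\}$ probability $p_j=\|b_j\|^2/\tau=(D_{uu}^{-1}+D_{vv}^{-1})/\tau$.
> 3. Draw $j_1,\dots,j_s$ independently from $p$.
>
> **Output:** $\tilde L=\frac1s\sum_{i=1}^s b_{j_i}b_{j_i}^\top/p_{j_i}$, or $\tilde L=0$ if the graph has only loops.

**Theorem 5.1 (Main result).** *Let $K$ be a sufficiently large absolute constant and let $\epsilon\in(0,1/2]$. Let $\mathsf{Sparsify}$ be either Algorithm 2 or the regularized sampler of Yang et al. (2024) with $s=\lceil Kn_\lambda\Lambda^2\log n\rceil$ samples. Then Algorithm 1 runs in time*

$$\tilde O\Big((m+nd)\,c\,\big(\log\tfrac1\epsilon\big)^2+n_\lambda\lambda^2d+d^3\Big),$$

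*and with probability at least $1-1/n$ its output satisfies $\ell(\hat W)\le(1+\epsilon)\ell^*$.*

Larger values of $\epsilon$ are covered by the case $\epsilon=1/2$.

### 5.1 Analysis of TWIRLS Training

The iteration uses one property of $F$:

$$\tfrac12\|Fv\|^2\le\|H^{-1}v\|^2\le\tfrac32\|Fv\|^2\qquad\text{for all }v\in\mathcal V_y. \tag{5.1}$$

Taking $v=Xw$ compares $P$ with the Hessian. Taking $v=Xw-\hat y$ compares the sketched loss with the true loss. So (5.1) controls both the convergence rate and the starting point.

**Lemma 5.1 (Convergence).** *If (5.1) holds and $S$ is a $\mu\sqrt\epsilon$-solver for $H$, then $P$ is invertible and $\ell_y(w_T)\le(1+\epsilon)\min_w\ell_y(w)$.*

### 5.2 Key Techniques

**SDD Solvers.** The matrix $H$ need not be symmetric diagonally dominant (SDD), but $D^{1/2}HD^{1/2}$ is, and the same holds for $\tilde H$. A standard Laplacian solver therefore supplies $S$ and $\tilde S$ in nearly linear time. Appendix A.2 gives the details.

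**Subsampling.** One bound serves for both the edges of the graph and the rows of the SRHT.

**Lemma 5.2 (Sampling).** *Let $\Sigma=\sum_ja_ja_j^\top$ be a finite sum with $a_j\in\mathbb R^k$, $k\le n$ and $\|\Sigma\|\le2$. Draw $j_1,\dots,j_s$ independently from a distribution with $p_j\ge\|a_j\|^2/\tau$. If $\theta\in(0,1]$ and $s\ge5\tau\theta^{-2}\ln(2n/\delta)$, then with probability at least $1-\delta$,*

$$\Big\|\frac1s\sum_{i=1}^s\frac{a_{j_i}a_{j_i}^\top}{p_{j_i}}-\Sigma\Big\|\le\theta .$$

**Lemma 5.3 (SRHT).** *Fix a subspace of $\mathbb R^n$ of dimension at most $d+1$. With probability at least $1-2\delta$, the matrix $\Phi$ of Algorithm 1 satisfies $\frac{19}{20}\|v\|\le\|\Phi v\|\le\frac{21}{20}\|v\|$ for all $v$ in that subspace.*

### 5.3 Sparsifier

We ask the sparsifier for the following bounds:

$$\|\tilde H^{-1}H-I\|\le\tfrac1{20},\qquad\|\tilde H\|\le4\Lambda. \tag{5.2}$$

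**Lemma 5.4 (Degree sampler).** *Algorithm 2 achieves (5.2) with probability at least $1-\delta$, and its sample size satisfies*

$$s=\tilde O(n+n_\lambda\lambda^2). \tag{5.3}$$

The effective dimension enters without any leverage scores. For $\lambda\ge1$, every eigenvalue $x\in[0,2]$ of $\hat L$ satisfies $x/(x+\lambda^{-1})\ge x/3$. Summing over the eigenvalues gives

$$\operatorname{Tr}\hat L\le3n_\lambda\qquad(\lambda\ge1). \tag{5.4}$$

The next lemma is needed only to cover the original sampler, whose definition is recalled in Appendix B.7.

**Lemma 5.5 (Regularized sampler).** *The probabilities of the regularized sampler can be computed in time $\tilde O(m+n)$. With any $s\ge Kn_\lambda\Lambda\log n$ samples, it achieves (5.2) with probability at least $1-3\delta$.*

### 5.4 Main Algorithm

The pieces fit together through the factorization

$$Fv=\Phi\,(\tilde S\tilde H)\,(\tilde H^{-1}H)\,H^{-1}v. \tag{5.5}$$

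Each of the three factors applied to $H^{-1}v$ changes its length by at most 5%.

**Lemma 5.6 (Preconditioner).** *Suppose that (5.2) holds and that $\tilde S$ is a $\mu$-solver for $\tilde H$. With probability at least $1-2c\delta$ over $\Phi$, property (5.1) holds for every column $y$ of $Y$.*

Theorem 5.1 follows from these lemmas and a count of operations; see Appendix B.6.

**Remark on the Original Algorithm.** Yang et al. (2024) write Step 5 in the variable $P^{1/2}w$, so their final iterate must be multiplied by $P^{-1/2}$. Our step is theirs with step size $\eta=1$. Their tolerances for $\tilde S$ and $S$ are smaller than ours, so all our lemmas apply to them as well.

**Remark on the Factor $\lambda^2$.** Yang et al. (2024) describe this factor as unavoidable. Lemma 5.5 needs only $O(n_\lambda\Lambda\log n)$ samples. With that sample size, the operation count (B.3) gives Theorem 5.1 for the regularized sampler with $n_\lambda\lambda d$ in place of $n_\lambda\lambda^2d$.

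## 6 Conclusions

The HERTA guarantee follows from one norm comparison and one recurrence. Node degrees suffice to obtain the comparison within the stated running time. Ridge leverage scores are not needed for that bound, although they save a further factor of $\lambda$. We leave open whether the polynomial dependence on $\lambda$ can be removed altogether.

## A Introduction to the Mathematical Tools

The proof for degree sampling uses three published results, Facts A.1–A.3. The original proof also relies on a Laplacian solver, and on SRHT and ridge sampling theorems that are themselves proved by matrix concentration.

### A.1 Subsampling

**Fact A.1 (Matrix Bernstein; Tropp, 2012, Theorem 1.4, applied with both signs).** *Let $N_1,\dots,N_s$ be independent symmetric $k\times k$ random matrices with $\mathbb EN_i=0$, $\|N_i\|\le\tau$ and $\|\sum_i\mathbb EN_i^2\|\le\sigma^2$. For $t>0$,*

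$$\mathbb P\Big\{\Big\|\sum_iN_i\Big\|\ge t\Big\}\le2k\exp\Big(\frac{-t^2/2}{\sigma^2+\tau t/3}\Big).$$

**Fact A.2 (Row norms; Tropp, 2011, Lemma 3.3).** *Let $V\in\mathbb R^{\bar n\times k}$ have orthonormal columns. With probability at least $1-\delta$, every row of $\mathcal HRV$ has norm at most $\big(\sqrt k+\sqrt{8\ln(\bar n/\delta)}\big)/\sqrt{\bar n}$.*

### A.2 SDD Solvers

**Fact A.3 (Kyng & Sachdeva, 2016).** *Let $L'$ be the Laplacian of a graph on the $n$ nodes with $m'$ positively weighted edges, and let $M=I+\lambda D^{-1/2}L'D^{-1/2}$ and $\nu\in(0,1/2]$. In time $\tilde O(m'+n)$ one can build an operator that is a $\nu$-solver for $M$ with probability at least $1-\delta$. Applying it takes time $\tilde O((m'+n)\log\frac1\nu)$.*

We record the routine translation from their Theorem 3.1. That theorem takes a constant $a>1$ and the Laplacian $\mathcal L$ of a connected weighted graph with $N$ nodes and $m''$ edges. In expected time $O(m''\log^3N)$ it returns a Cholesky factorization of a matrix $C$ such that $\frac12\mathcal L\preceq C\preceq\frac32\mathcal L$ with probability at least $1-2N^{-a}$. Stopping each run at twice this time bound and allowing $O(\log n)$ attempts gives a worst-case time bound. For large enough $a$, the failure probability is at most $\delta$.

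Take the graph with Laplacian $\lambda L'$, join each node $u$ to one new node with weight $D_{uu}$, and let $\mathcal L$ be the resulting Laplacian. Let $J$ be $I_n$ with the row $-\mathbf 1^\top$ appended. Then $J^\top\mathcal L^+J=(D+\lambda L')^{-1}$, so

$$S_1=\tfrac34D^{1/2}J^\top C^+JD^{1/2}$$

is a $\frac12$-solver for $M$. It is applied by two triangular solves. The matrix $S_k=\sum_{i<k}(I-S_1M)^iS_1$ is symmetric and satisfies

$$I-M^{1/2}S_kM^{1/2}=(I-M^{1/2}S_1M^{1/2})^k,$$

so it is a $2^{-k}$-solver.

## B Proof of Theoretical Results

### B.1 Proof of Lemma 5.1

Let $G=H^{-1}X$. Taking $v=Xw$ in (5.1) gives $\frac12P\preceq G^\top G\preceq\frac32P$. Since $G$ has full column rank, $P$ is invertible. The symmetric matrix $\Gamma=GP^{-1}G^\top$ vanishes on $\operatorname{range}(G)^\perp$. On $\operatorname{range}(G)$ its eigenvalues are those of $P^{-1/2}G^\top GP^{-1/2}$, which lie in $[\frac12,\frac32]$.

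Let $w^*$ minimize $\ell_y$, and put $z=Gw^*-y$ and $x_t=G(w_t-w^*)$. The normal equations say that $z\perp\operatorname{range}(G)$. Thus $\Gamma z=0$ and

$$2\ell_y(w_t)=\|z\|^2+\|x_t\|^2. \tag{B.1}$$

**The start.** The vector $w_0$ minimizes $\|F(Xw-\hat y)\|$. Using (5.1) twice,

$$\|z\|^2+\|x_0\|^2\le\tfrac32\|F(Xw_0-\hat y)\|^2\le\tfrac32\|F(Xw^*-\hat y)\|^2\le3\|z\|^2 .$$

Hence $\|x_0\|\le\sqrt2\,\|z\|$.

**One step.** By (3.1), $\gamma:=\|SH-I\|\le\sqrt{3\epsilon}/50$. So $E=(SH)^\top(SH)-I$ has norm at most $2\gamma+\gamma^2\le3\gamma\le\sqrt\epsilon/9$. Substituting $X=HG$ and $Xw_t-\hat y=H(x_t+z)$ into the update gives

$$x_{t+1}=x_t-\Gamma(I+E)(x_t+z)=(I-\Gamma)x_t-\Gamma E(x_t+z).$$

Since $x_t\in\operatorname{range}(G)$ and $\|\Gamma\|\le\frac32$,

$$\|x_{t+1}\|\le\tfrac12\|x_t\|+\tfrac{\sqrt\epsilon}6\big(\|x_t\|+\|z\|\big)\le\tfrac23\|x_t\|+\tfrac{\sqrt\epsilon}6\|z\| .$$

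Summing the geometric series yields

$$\|x_T\|\le(\tfrac23)^T\|x_0\|+\tfrac{\sqrt\epsilon}2\|z\|. \tag{B.2}$$

Finally, $(\frac23)^T\le2^{-T/2}\le\sqrt{\epsilon/8}$. Therefore $\|x_T\|\le\sqrt\epsilon\,\|z\|$, and (B.1) gives the claim. ∎

### B.2 Proof of Lemma 5.2

One sample $N=a_ja_j^\top/p_j$ satisfies $0\preceq N\preceq\tau I$ and $\mathbb EN=\Sigma$. It follows that $0\preceq\Sigma\preceq\tau I$ and $\|N-\Sigma\|\le\tau$. Moreover,

$$\mathbb E(N-\Sigma)^2\preceq\mathbb EN^2\preceq\tau\Sigma\preceq2\tau I .$$

Fact A.1 with $t=s\theta$ and $\sigma^2=2s\tau$ bounds the failure probability by $2k\exp(-s\theta^2/(5\tau))\le\delta$. ∎

### B.3 Proof of Lemma 5.3

Let the columns of $V$ be an orthonormal basis of the subspace, and let $a_j^\top$ be the rows of $\mathcal HRV$. Then $\sum_ja_ja_j^\top=I$. By Fact A.2, with probability at least $1-\delta$ the uniform distribution satisfies $1/\bar n\ge\|a_j\|^2/\tau$ for some $\tau=O(d+\log n)$. Given such an $R$, Lemma 5.2 with $\theta=1/20$ shows that $\|(\Phi V)^\top\Phi V-I\|\le1/20$ with probability at least $1-\delta$. This implies the claim. ∎

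### B.4 Proof of Lemma 5.4

If the graph has only loops, then $\tilde H=H=I$. Otherwise, apply Lemma 5.2 with $a_j=b_j$, $\tau=\operatorname{Tr}\hat L$ and $\theta=1/(20\Lambda)$. With probability at least $1-\delta$,

$$\|\tilde H-H\|=\lambda\|\tilde L-\hat L\|\le1/20 .$$

Then $\|\tilde H\|\le4\Lambda$. Since $\tilde H\succeq I$, (1.1) gives the other half of (5.2).

For the sample size, (5.4) gives $\tau\Lambda^2\le3n_\lambda\lambda^2$ when $\lambda\ge1$. When $\lambda<1$, we have $\tau\Lambda^2=\tau\le n$. ∎

### B.5 Proof of Lemma 5.6

By (3.1) and (5.2), $\|\tilde S\tilde H-I\|\le\mu\sqrt{4\Lambda}\le1/20$. Apply Lemma 5.3 to each of the $c$ subspaces $\tilde S\mathcal V_y$, which do not depend on $\Phi$. With probability at least $1-2c\delta$, the factorization (5.5) then gives

$$(\tfrac{19}{20})^3\|H^{-1}v\|\le\|Fv\|\le(\tfrac{21}{20})^3\|H^{-1}v\|$$

for every column $y$ and every $v\in\mathcal V_y$. Since $(20/19)^6<3/2$ and $(20/21)^6>1/2$, property (5.1) follows. ∎

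### B.6 Proof of Theorem 5.1

**Correctness.** Property (5.2) fails with probability at most $3\delta$, by Lemma 5.4 or Lemma 5.5. Each of the two solvers fails with probability at most $\delta$, and Lemma 5.6 adds $2c\delta$. The total is $(2c+5)\delta\le1/n$. When nothing fails, Lemma 5.1 applies to every column. Summing over the columns gives $\ell(\hat W)\le(1+\epsilon)\ell^*$.

**Constructing the Preconditioner.** Sampling the edges and building the solvers takes time $\tilde O(m+n+s)$. After repeated edges are merged, $\tilde H$ has the form in Fact A.3 with $m'\le\min\{s,m\}$. One application of $F$ therefore costs $\tilde O(n+\min\{s,m\})$, and $Q$ costs $\tilde O((n+s)d)$. Since $r=\tilde O(d)$, computing $P$ and $P^{-1}$ costs $\tilde O(d^3)$.

**Performing the Iterations.** Each starting point needs one product with each of $H$, $F$, $Q^\top$ and $P^{-1}$, at total cost $\tilde O(m+nd)$. Each of the $cT$ steps costs $\tilde O((m+n)\log\frac1\epsilon+nd)$. The whole algorithm thus takes time

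$$\tilde O\Big((m+nd)\,c\,\big(\log\tfrac1\epsilon\big)^2+sd+d^3\Big). \tag{B.3}$$

Both samplers satisfy (5.3): the degree sampler by Lemma 5.4, and the regularized one because $n_\lambda\Lambda^2\le n+n_\lambda\lambda^2$. Substituting (5.3) into (B.3) completes the proof. ∎

### B.7 Proof of Lemma 5.5

Assume that the graph has an edge other than a loop, since otherwise $\tilde H=H=I$. Let $M=\hat L+\lambda^{-1}I=H/\lambda$, and let $\hat B$ have rows $b_j^\top$. Let $S_0$ be a $\frac12$-solver for $M$, obtained by multiplying a $\frac12$-solver for $H$ by $\lambda$. The regularized sampler forms $\tilde L$ as in Algorithm 2, but with $p_j$ proportional to

$$\tilde l_j=\|\Pi_1\hat BS_0b_j\|^2+\lambda^{-1}\|\Pi_2S_0b_j\|^2 .$$

Here $\Pi_1$ and $\Pi_2$ have $k=\Theta(\log n)$ rows of independent $\mathcal N(0,1/k)$ entries. (The tolerance printed for $S_0$ is $2^{1/4}$, which would allow $S_0=0$. We read it as a misprint; any constant at most $\frac12$ works.) Computing all the $\tilde l_j$ takes $2k$ solves and $O(k(m+n))$ further operations.

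We use the Johnson–Lindenstrauss bound (Indyk & Motwani, 1998): such a Gaussian matrix preserves the squared norm of a fixed vector within a factor $1\pm\frac12$, except with probability $2e^{-\Omega(k)}$. So with probability at least $1-2\delta$, the solver is valid and every $\tilde l_j$ is within a factor $1\pm\frac12$ of $\|M^{1/2}S_0b_j\|^2$. Writing $a_j=M^{-1/2}b_j$, Definition 3.1 gives

$$\tfrac18\|a_j\|^2\le\tilde l_j\le\tfrac{27}8\|a_j\|^2 .$$

Since $\sum_j\|a_j\|^2=n_\lambda$, we obtain $p_j\ge\|a_j\|^2/(27n_\lambda)$. Also $\sum_ja_ja_j^\top\preceq I$. Apply Lemma 5.2 with $\tau=27n_\lambda$ and $\theta=\mu/2$. Except with further probability $\delta$,

$$\|H^{-1/2}\tilde HH^{-1/2}-I\|=\|M^{-1/2}(\tilde L-\hat L)M^{-1/2}\|\le\mu/2 .$$

This gives $\|\tilde H\|\le4\Lambda$. Inverting gives $\|H^{1/2}\tilde H^{-1}H^{1/2}-I\|\le\mu$, so $\tilde H^{-1}$ is a $\mu$-solver for $H$. By (3.1), $\|\tilde H^{-1}H-I\|\le\mu\sqrt{3\Lambda}\le1/20$. ∎

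## C Further Discussions

This appendix justifies the two corrections and is not used in the proof of Theorem 5.1. Both examples use exact solves, which every tolerance permits.

### C.1 Starting from Zero

The original proof contracts the initial gap $\ell(0)-\ell^*$ geometrically, but does not bound that gap in terms of $\ell^*$. No such bound holds, and the printed algorithm can fail.

Let $n\ge4$, let nodes 1 and 2 have only their self-loops, and take $X=Y=[e_1\ e_2]$. Both $H$ and $\tilde H$ fix $e_1$ and $e_2$. Thus $\ell^*=0$, attained only at $W=I$, and $P=(\Phi X)^\top\Phi X$. The off-diagonal entry of $P$ is an average of independent uniform signs, so it is nonzero with probability at least $1/2$.

In that event, either $P$ is singular and the algorithm is undefined, or the iterates from zero with step size $\eta$ satisfy

$$I-W_T=(I-\eta P^{-1})^T .$$

The right side is the $T$-th power of a nonzero symmetric matrix, so it is nonzero. Hence $\ell(W_T)>0=(1+\epsilon)\ell^*$ for every $\eta$, $T$ and $K$.

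When $\ell^*>0$, our proof does cover the zero start. In that case $\|x_0\|=\|Gw^*\|\le\|y\|$. Combining (B.2) over the columns by the triangle inequality gives

$$\sqrt{2(\ell(W_T)-\ell^*)}\le(\tfrac23)^T\|Y\|_F+\tfrac12\sqrt{2\epsilon\ell^*}.$$

So $T\ge\log_2\big(2\|Y\|_F^2/(\epsilon\ell^*)\big)$ steps suffice. This is the stated running time if $\tilde O$ is also allowed to hide $\log(\|Y\|_F^2/\ell^*)$. The sketched starting point removes that dependence.

### C.2 The Sketch Size for Small $d$

The printed sketch has $O(d\log n)$ rows, which has the same order as ours when $d\ge\log n$. For $d=1$ it is too small to give failure probability $1/n$.

Let $n$ be a large power of two, and let $k$ be the power of two in $(\frac14\log_2n,\frac12\log_2n]$. Let the first $k$ nodes have only self-loops, and let $X$ be their indicator vector. With probability $2^{-k}\ge n^{-1/2}$, the first $k$ signs of $R$ are positive. Then $\mathcal HRX$ is supported on a $1/k$ fraction of the coordinates. A sample of $r=O(\log n)=O(k)$ coordinates misses this support with probability $(1-1/k)^r=\Omega(1)$. For any fixed $K$, it follows that $P=0$ with probability $\Omega(n^{-1/2})$, which exceeds $1/n$ for large $n$.
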